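# Finding Near-Optimal Diverse Feature Sets: Improved Approximation for Alternative Feature Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

Alternative feature selection asks for $a+1$ high-quality feature sets of size $k$ that pairwise differ in at least a fraction $\tau$ of their features. For non-negative univariate qualities and sufficiently many features, Bach proved an approximation ratio of $t/k \le 1-\tau$, where $t=\lfloor(1-\tau)k\rfloor$. In this article, we improve this guarantee under the same assumptions, using three deterministic polynomial-time search methods. The first has a strictly better ratio for every $k$ and every $\tau>0$, for sequential as well as simultaneous search. The second reaches the ratio $1-\varepsilon$ for simultaneous search whenever $t\ge 64\varepsilon^{-2}\ln(2a+2)$. The third reaches $\Omega((1-\tau)^{1/3})$ for simultaneous search, regardless of $a$ and $k$. We also prove that maximizing the summed quality is strongly $\mathcal{NP}$-hard for every fixed rational $\tau\in(0,1)$, which answers a question of Bach. Finally, we show that an approximation scheme for all instances would construct nearly optimal binary codes.

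## 1 Introduction

**Motivation.** A dataset may admit several good feature sets, each suggesting a different explanation of the prediction target. Bach [1] formalized the search for such sets as *alternative feature selection*. His heuristics put the same top features into all sets and use every other feature at most once. An optimal solution may instead share many features, each among a few sets. We show how to exploit this kind of sharing efficiently.

**Problem statement.** Each of $n$ features has a non-negative quality, and the quality of a set is the sum over its members. We seek $a+1$ sets of size $k$ with pairwise overlaps of at most $t=\lfloor(1-\tau)k\rfloor$. *Simultaneous search* maximizes the sum or the minimum of their qualities. *Sequential search* maximizes the quality of one set after another.

**Related work.** To our knowledge, the best previous guarantee is the ratio $t/k$ of *Greedy Replacement* and *Greedy Balancing* [1, Propositions 12–14]. It holds for all three objectives if $n\ge k+a\lceil\tau k\rceil$. Bach also proved $\mathcal{NP}$-hardness for min-aggregation. He asked for better ratios and for the complexity of sum-aggregation and sequential search with overlap [1, Appendix A.5.4]. Recent algorithms for diverse solutions [9, 10] approximate the diversity, which is a hard constraint here (cf. Section 4).

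**Contributions.** We make four contributions, all under Bach's condition on $n$.

First, we strictly improve the ratio for all three objectives and every $\tau>0$ (Proposition 6). The new ratio is always at least $(t+1)/k>1-\tau$. For fixed $\tau<1$ and large $k$, it approaches a constant $\rho(\tau)>1-\tau$ with $\rho(\tau)\ge\sqrt{(1-\tau)/e}$ (cf. Table 1).

Second, we give an approximation scheme for simultaneous search if $t\ge64\varepsilon^{-2}\ln(2a+2)$ (Proposition 7). For fixed $\tau<1$ and $\varepsilon$, this range includes a number of alternatives exponential in $k$.

Third, we obtain the ratio $(1-\tau)^{1/3}/200$ for simultaneous search with arbitrary $a$ and $k$ (Proposition 9). Thus, the exponent of $1-\tau$ drops from $1$ to $1/3$.

Fourth, we study the limits of such results (Propositions 2–5). We prove $\mathcal{NP}$-hardness for sum-aggregation and for one step of sequential search. We do not obtain a polynomial-time approximation scheme (PTAS) for all instances. For sum-aggregation, we show that one exists non-uniformly and that a uniform one would construct nearly optimal codes.

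*Table 1: Guaranteed ratios for $k\to\infty$ and $\varepsilon\to0$, rounded down.*

| $\tau$ | 0.2 | 0.5 | 0.8 | 0.9 | 0.99 |
|---|---|---|---|---|---|
| Bach [1] | 0.80 | 0.50 | 0.20 | 0.10 | 0.010 |
| Proposition 6, any $a$ | 0.87 | 0.64 | 0.36 | 0.23 | 0.065 |
| Proposition 7, $\log a=o(k)$ | 1 | 1 | 1 | 1 | 1 |

**Outline.** Section 2 fixes notation and tools. Section 3 presents our results. Section 4 compares them with the literature, and Section 5 discusses what remains open. Appendix A contains deferred proofs.

## 2 Fundamentals

In this section, we set up notation (cf. Section 2.1) and state the known results that our proofs use (cf. Section 2.2).

### 2.1 Notation

We identify the features with $[n]=\{1,\dots,n\}$ and sort their rational qualities such that $q_1\ge\dots\ge q_n\ge0$. A set $F$ has quality $Q(F)=\sum_{j\in F}q_j$. For $\tau\in(0,1]$, we write
$$m=a+1,\qquad t=\lfloor(1-\tau)k\rfloor,\qquad s=t+1\le k.$$
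Two sets of size $k$ have Dice dissimilarity at least $\tau$ exactly if they share at most $t$ features. Throughout, we assume Bach's condition
$$n\ge k+a\lceil\tau k\rceil=k+a(k-t).\tag{1}$$
It implies $m\le n$. Accuracy parameters $\varepsilon$ are rational.

### 2.2 Tools

**Chernoff bounds.** Let $Z$ be a sum of independent variables $Z_i\in[0,1]$, and let $\delta\in(0,\frac12]$ and $\mu>0$. Define
$$Y^+=\frac{\prod_i(1+\delta Z_i)}{(1+\delta)^{(1+\delta)\mu}},\qquad Y^-=\frac{\prod_i(1-\delta Z_i)}{(1-\delta)^{(1-\delta)\mu}}.$$
The usual proof of the Chernoff bounds (cf. [15]) shows the following.

- $Z\ge(1+\delta)\mu$ implies $Y^+\ge1$. If $\mathbb EZ\le\mu$, then $\mathbb EY^+\le e^{-\delta^2\mu/3}$.
- $Z\le(1-\delta)\mu$ implies $Y^-\ge1$. If $\mathbb EZ\ge\mu$, then $\mathbb EY^-\le e^{-\delta^2\mu/2}$.

**Degree sequences.** Given non-negative integers $x_1,\dots,x_g$, it is $\mathcal{NP}$-complete to decide whether some family of distinct 3-subsets of $[g]$ contains each $j$ exactly $x_j$ times [5].

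**The Garcia–Stichtenoth tower.** Let $\eta\ge8$ be a power of two. Let $T_h=\mathbb F_{\eta^2}(x_1,\dots,x_h)$, where $x_{i+1}^\eta+x_{i+1}=x_i^\eta/(x_i^{\eta-1}+1)$. These function fields have the following properties [7].

- $T_h$ has genus at most $\eta^h$.
- $T_h/T_{h-1}$ is Galois of degree $\eta$, with automorphisms $x_h\mapsto x_h+\gamma$ for $\gamma\in\mathbb F_\eta$.
- The pole of $x_1$ is totally ramified. We call the place above it $P_\infty$.
- The $\eta^2-\eta$ places $x_1=\alpha$ with $\alpha\in\mathbb F_{\eta^2}\setminus\mathbb F_\eta$ split completely.

Evaluating a Riemann–Roch space $\mathcal L(cP_\infty)$ at the resulting $\eta^{h-1}(\eta^2-\eta)$ places gives a linear code. For $c$ below the code length, a generator matrix can be computed in time polynomial in that length [16]. We also use Riemann's inequality and the Hurwitz genus formula [17].

## 3 Approximating Alternative Feature Selection

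In this section, we first define the problem and relax its size constraint (cf. Section 3.1). Second, we analyze its complexity (cf. Section 3.2). Third, we present the search methods and prove their guarantees (cf. Section 3.3).

### 3.1 Optimization Problem

**Definition 1 (Solution).** A *partial solution* is a list of sets of size at most $k$ whose pairwise overlaps are at most $t$. It is a *solution* if all sets have size $k$. Unless stated otherwise, the list has $m$ entries.

We write $\mathrm{OPT}_{\mathrm{avg}}$ and $\mathrm{OPT}_{\min}$ for the largest mean quality and the largest minimum quality of a solution. Sum-aggregation has the optimal value $m\cdot\mathrm{OPT}_{\mathrm{avg}}$, and $\mathrm{OPT}_{\min}\le\mathrm{OPT}_{\mathrm{avg}}$.

The *multiplicity* $r_j$ of feature $j$ is the number of sets containing it. Double counting, as in the Johnson bound [11], shows that each solution $F_0,\dots,F_a$ satisfies
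$$\sum_jr_j=mk,\qquad\sum_jr_j(r_j-1)=\sum_{l\ne l'}|F_l\cap F_{l'}|\le t\,m(m-1).\tag{2}$$

Condition (1) allows us to work with partial solutions:

**Proposition 1 (Completion).** *Each partial solution can be extended to a solution in polynomial time without decreasing the quality of any set.*

*Proof.* Let $A$ be a set with $|A|<k$. We can add a feature $j\notin A$ unless $j$ lies in another set $A'$ with $|A\cap A'|=t$. Each such $A'$ excludes at most $k-t$ features. By (1), more than $a(k-t)$ features lie outside $A$, so one of them can be added. We repeat this step until all sets are full. ∎

The following notion covers all three objectives at once.

**Definition 2 (Rank-wise ratio).** Let $V_l$ be the largest minimum quality of a solution with $l+1$ sets. A solution $F_0,\dots,F_a$ has *rank-wise ratio* $\rho$ if $Q(F_l)\ge\rho V_l$ for all $l$.

If $G_0,\dots,G_a$ is any solution sorted by decreasing quality, then $Q(G_l)\le V_l$. Hence, a rank-wise ratio $\rho$ implies the ratio $\rho$ for sum- and min-aggregation. Exact sequential search produces such a sorted solution, however it breaks ties. Thus, each $F_l$ also reaches a fraction $\rho$ of the corresponding sequential optimum.

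A sharper analysis of the existing heuristics cannot improve their ratio:

**Example 1 (Tightness of the previous guarantee).** Let $t\ge1$, let $b\ge k$ be a power of two, and let $m=b^2$. Choose $S\subseteq\mathbb F_b$ with $|S|=k$. The points of $S\times\mathbb F_b$ are features of quality 1, and we add features of quality 0 to satisfy (1). The graphs of the $b^2$ affine functions on $S$ overlap pairwise in at most one point, so $\mathrm{OPT}_{\min}=k$. Both heuristics of [1] use each feature outside $[t]$ at most once. Their mean quality is therefore at most $t+k/b$, which tends to $t$ as $b$ grows.

### 3.2 Time Complexity

In this section, we examine which guarantees one can hope for. Appendix A.1 provides the proofs.

**Exact optimization.** Sum-aggregation is polynomial for $\tau=1$ [1, Proposition 11]. Allowing any fixed fraction of overlap makes it hard:

**Proposition 2 (Complexity of sum-aggregation with overlap).** *For each fixed rational $\tau\in(0,1)$, simultaneous search with sum-aggregation is strongly $\mathcal{NP}$-hard, even under (1).*

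In particular, no fully polynomial approximation scheme exists unless $\mathcal P=\mathcal{NP}$. The next result concerns one step of sequential search [1, Definition 3]. There, the existing sets are part of the input and need not stem from optimal earlier steps.

**Proposition 3 (Complexity of one sequential step).** *For each fixed rational $\tau\in(0,1)$, it is strongly $\mathcal{NP}$-hard to find a best set that extends a given solution, even under (1).*

**Approximation.** The hardness of sum-aggregation does not extend to any constant ratio below 1 unless $\mathcal{NP}\subseteq\mathcal P/\mathrm{poly}$:

**Proposition 4 (Non-uniform approximation scheme).** *For each fixed $\varepsilon\in(0,1)$, sum-aggregation has a polynomial-time $(1-\varepsilon)$-approximation that uses a polynomial-size table depending only on $n$ and $\varepsilon$.*

Removing the table would have a consequence in coding theory. Let $A(L,D)$ be the maximum size of a binary code with length $L$ and minimum distance at least $D$.

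**Proposition 5 (A PTAS yields nearly optimal codes).** *Suppose sum-aggregation has a PTAS for $\tau=1/2$, and fix $\varepsilon>0$. Given even $L$ and $D$ with $2\varepsilon L<D\le L/2$, one can then construct in time $2^{O(L)}$ a binary code with length $L$, distance at least $D-2\varepsilon L$, and at least $\varepsilon A(L,D)/(2L+2)$ words.*

We are not aware of such a construction.

### 3.3 Search Methods

In this section, we present *Greedy Thinning* (cf. Section 3.3.1), *Multiplicity Rounding* (cf. Section 3.3.2), and *Code Search* (cf. Section 3.3.3). Each method builds a partial solution and completes it with Proposition 1.

#### 3.3.1 Greedy Thinning

This method chooses sets of a reduced size $w$ one after another. Smaller sets exclude fewer later choices, so a good subset of some optimal set always remains available. The counting follows the idea of Gilbert's bound [8].

**Algorithm.** Let $w\le k$ be the largest integer with
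$$k\binom ws^2\le\binom ks.\tag{3}$$
Given earlier sets $A_0,\dots,A_{l-1}$, we count the conflicts of a set $X$ by
$$\Phi_l(X)=\sum_{i<l}\binom{|X\cap A_i|}{s}.$$
Thus, $X$ satisfies all overlap constraints exactly if $\Phi_l(X)=0$.

> **Algorithm 1: Greedy Thinning**, with accuracy $\varepsilon\in(0,1)$ and $\delta=\varepsilon/3$.
>
> 1. If $(1-\varepsilon)w\le s$, let $A_0,\dots,A_a$ be the $m$ best $s$-subsets of $[n]$ in order of decreasing quality, and go to Step 3.
> 2. For $l=0,\dots,a$, let $A_l$ be the best of $\emptyset$ and the following candidates. Try each positive scale $U=(w/k)2^iq_j$ with $j\in[n]$ and integer $0\le i\le\log_2k$.
>    - Let $v_1,\dots,v_c$ be those values $v_h=(1+\delta)^{h-1}\delta U/k$ that are at most $2U$. Discard features with $q_j<v_1$. For the others, round $\min\{q_j,2U\}$ down to some $v_h$. The features with rounded quality $v_h$ form the class $C_h$.
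>    - For each $z\in\mathbb N_0^c$ with $\sum_hz_h\le4c/\delta$, put $y_h=\lceil z_h\delta U/(cv_h)\rceil$. Skip $z$ if $\sum_hy_h>w$ or some $y_h>|C_h|$.
>    - Let $X_y$ consist of independent, uniformly random $y_h$-subsets of the classes $C_h$. If $\mathbb E\,\Phi_l(X_y)<1$, compute an outcome with $\Phi_l=0$ and make it a candidate.
> 3. Complete $A_0,\dots,A_a$.

**Time complexity.** Step 1 is a ranked enumeration [13]. For example, one can run a best-first search from $[s]$ whose moves increase one index by 1.

In Step 2, we have $c=O(\delta^{-1}\log(k/\delta))$, and there are at most $2^{c+4c/\delta}$ vectors $z$. Each $|X_y\cap A_i|$ is a sum of independent hypergeometric variables, up to a constant shift if some draws are already fixed. Hence, we can compute conditional expectations of $\Phi_l$ exactly by convolution. We fix the draws one at a time without increasing the expectation. The final value is an integer below 1 and thus 0. The total time is $(k/\varepsilon)^{O(1/\varepsilon^2)}$ times a polynomial in the input size.

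**Quality.**

**Proposition 6 (Approximation quality of Greedy Thinning).** *Greedy Thinning has the rank-wise ratio*
$$\max\left\{\frac{t+1}{k},\ (1-\varepsilon)\frac wk\right\}.$$
*In particular, it reaches this ratio for sequential search, sum-aggregation, and min-aggregation.*

*Proof.* Fix $l$ and a solution $G_0,\dots,G_l$ with minimum quality $V_l$. We may assume $V_l>0$.

Suppose Step 1 applies. Distinct $s$-sets overlap in at most $t$ features, so the chosen sets form a partial solution. Take the best $s$ features of each $G_i$. These $l+1$ sets are distinct, and each has quality at least $(s/k)V_l$. Hence, $Q(A_l)\ge(s/k)V_l$.

Otherwise, $w>s$. Put $\theta=(w/k)V_l$. The best feature $j$ of the worst $G_i$ satisfies $q_j\le V_l\le kq_j$. Thus, the algorithm tries a scale with $U\le\theta<2U$. We fix this scale and its classes.

*Many subsets are good.* Call a $w$-set $R$ *good* if $R\subseteq G_i$ for some $i$ and $Q(R)\ge\theta$. Arrange $G_i$ in a uniformly random cyclic order. Its $k$ intervals of length $w$ have mean quality $(w/k)Q(G_i)\ge\theta$, so at least one is good. Each interval is a uniformly random $w$-subset of $G_i$. Therefore, at least a fraction $1/k$ of these subsets is good. Since $w>t$, no $w$-set lies in two of the $G_i$. Overall, there are at least $(l+1)\binom kw/k$ good sets.

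*Some good set has few conflicts on average.* Let $\pi$ be any permutation of $[n]$. The earlier sets contain at most $l\binom ws$ subsets $T$ of size $s$. Each $\pi^{-1}(T)$ lies in at most one $G_i$ and hence in at most $\binom{k-s}{w-s}$ good sets. The mean of $\Phi_l(\pi(R))$ over the good sets $R$ is therefore at most
$$\frac{l\binom ws\binom{k-s}{w-s}}{(l+1)\binom kw/k}=\frac l{l+1}\cdot\frac{k\binom ws^2}{\binom ks}<1.$$
Now let $\pi$ permute each class independently and uniformly at random, fixing all discarded features. By averaging, some good $R$ satisfies $\mathbb E_\pi\Phi_l(\pi(R))<1$.

*The algorithm finds a comparable set.* After capping qualities at $2U>\theta$, the set $R$ still has quality at least $\theta$. Discarding small features loses at most $\delta U$, and rounding loses at most a factor $1+\delta$. The rounded quality of $R$ is thus at least $(1-2\delta)\theta$. If it exceeds $4U$, we remove features until it lies in $(2U,4U]$. Let $y_h^*$ count the remaining features in $C_h$, so that
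$$(1-2\delta)\theta\le\sum_hy_h^*v_h\le4U.$$
The algorithm tries $z_h=\lfloor y_h^*v_hc/(\delta U)\rfloor$. For this choice, $y_h\le y_h^*$ and $y_hv_h\ge y_h^*v_h-\delta U/c$.

By the first inequality, we can generate $X_y$ as a subset of $\pi(R)$. As $\Phi_l$ is monotone, $\mathbb E\,\Phi_l(X_y)<1$, so the algorithm produces a candidate. By the second inequality, this candidate has quality at least $(1-2\delta)\theta-\delta U\ge(1-\varepsilon)\theta$. ∎

To interpret (3), fix $\sigma=1-\tau\in(0,1)$ and let $H$ denote the binary entropy. For $x\in(\sigma,1]$, Stirling's formula gives $k^{-1}\log_2\binom{\lfloor xk\rfloor}{s}\to xH(\sigma/x)$ as $k\to\infty$. This limit increases strictly in $x$ from $0$ to $H(\sigma)$. Hence, $w/k$ converges to the unique $\rho=\rho(\tau)\in(\sigma,1)$ with
$$2\rho\,H(\sigma/\rho)=H(\sigma).$$
Further, $\binom xs^2/\binom ks\le(ex^2/(sk))^s$ for integers $0\le x\le k$. Thus, $w\ge\lfloor\sqrt{sk/e}\cdot k^{-1/(2s)}\rfloor$ and $\rho(\tau)\ge\sqrt{(1-\tau)/e}$.

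**Example 2 (Guarantee of Greedy Thinning).** For $k=100$ and $\tau=0.5$, we have $s=51$ and $w=64$. The ratio rises from $0.5$ to $0.64(1-\varepsilon)$ for every number of alternatives.

**Limitations.** The degree of the runtime polynomial depends on $\varepsilon$. Also, the guarantee does not benefit from a small number of alternatives. The next method addresses both points.

#### 3.3.2 Multiplicity Rounding

This method first decides how often to use each feature and then distributes the copies over the sets.

**Algorithm.** We assume $m\ge2$, since $[k]$ is optimal otherwise. Let $\delta=\varepsilon/2$ and $\alpha=1-\delta$. The following linear program relaxes (2), with both budgets scaled by $\alpha$. The variable $x_{jr}\ge0$, for $j\in[n]$ and $r\in[m]$, is the probability that feature $j$ has multiplicity $r$.
$$\begin{aligned}\max\quad&\sum_{j,r}q_j\frac rm\,x_{jr}\\ \text{subject to:}\quad&\sum_{j,r}\frac rm\,x_{jr}\le\alpha k,\qquad\sum_{j,r}\frac{r(r-1)}{m(m-1)}\,x_{jr}\le\alpha t,\qquad\forall j:\ \sum_rx_{jr}\le1.\end{aligned}\tag{4}$$

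> **Algorithm 2: Multiplicity Rounding**
>
> 1. Compute an optimal solution $x$ of (4).
> 2. Consider the following experiment, independently for each feature $j$. Draw $r$ with probability $x_{jr}$, and $r=0$ with the remaining probability. Put $j$ into a uniformly random choice of $r$ of the $m$ sets.
> 3. Fix an outcome by the method of conditional expectations, using the estimator $Y$ from the proof below.
> 4. Complete the sets.

**Time complexity.** The program has $nm$ variables. Step 3 follows Raghavan [15]. For each feature, we fix its multiplicity and then its memberships one at a time. The estimator is a sum of $O(m^2)$ products over the features, and each factor depends on at most two memberships of one feature. Thus, all conditional expectations are exactly computable in polynomial time. The degree of the polynomial does not depend on $\varepsilon$.

**Quality.** A few dominant features could prevent the set qualities from concentrating. However, duality shows that (4) assigns such features to all sets.

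**Proposition 7 (Approximation quality of Multiplicity Rounding).** *Let $\varepsilon\in(0,1)$ and $t\ge64\varepsilon^{-2}\ln(2m)$. Then Multiplicity Rounding returns a solution in which every set has quality at least $(1-\varepsilon)\mathrm{OPT}_{\mathrm{avg}}$. In particular, it reaches the ratio $1-\varepsilon$ for sum- and min-aggregation at once.*

*Proof.* Let $W$ be the value of (4). Take the multiplicities $r_j$ of a sum-optimal solution. Set $x_{j,r_j}=\alpha$ whenever $r_j>0$, and set all other variables to 0. By (2), this point is feasible, so $W\ge\alpha\,\mathrm{OPT}_{\mathrm{avg}}$. If $W=0$, all qualities are 0 and we simply complete $m$ empty sets. Assume $W>0$.

Let $\kappa,\lambda,\nu_j\ge0$ be optimal dual variables for the three kinds of constraints. They satisfy $\alpha k\kappa+\alpha t\lambda+\sum_j\nu_j=W$ and
$$\nu_j\ge\varphi_j(r):=(q_j-\kappa)\frac rm-\lambda\frac{r(r-1)}{m(m-1)}\qquad\text{for all }r\in[m].$$
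Since $k\ge t$, we obtain $\kappa+2\lambda\le\beta:=2W/(\alpha t)$. For $0\le r<m$, we have
$$\varphi_j(r+1)-\varphi_j(r)\ge(q_j-\kappa-2\lambda)/m.$$
If $q_j>\beta$, then $\varphi_j$ increases strictly from $\varphi_j(0)=0$. Hence, $\nu_j>0$ and $\nu_j>\varphi_j(r)$ for $r<m$. Complementary slackness yields $x_{jm}=1$. Consequently, every feature with a random assignment has quality at most $\beta$.

We apply the Chernoff bounds from Section 2.2 to three kinds of sums.

- The overlap of two sets is a sum of independent indicators with mean at most $\alpha t$. We use $Y^+$ with $\mu=\alpha t$.
- The size of a set is a sum of independent indicators with mean at most $\alpha k$. We use $Y^+$ with $\mu=\alpha k$.
- The quality of a set, divided by $\beta$, has mean $W/\beta=\alpha t/2$. It is a sum of independent $[0,1]$-variables once we split its deterministic part into at most $t$ constants of size at most 1. We use $Y^-$ with $\mu=\alpha t/2$.

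There are $m(m+3)/2\le5m^2/4$ such terms. Since $\alpha\ge1/2$, each has expectation at most $e^{-\delta^2t/8}\le1/(4m^2)$. To make the terms rational, we round the exponent in the denominator down for $Y^+$ and up for $Y^-$. This increases each term by a factor of at most 2. The resulting sum $Y$ satisfies $\mathbb EY\le5/8$.

Step 3 therefore finds an outcome with $Y<1$. As $(1+\delta)\alpha\le1$, all overlaps are at most $t$ and all sizes are at most $k$. Each quality is at least $(1-\delta)W\ge(1-\delta)^2\,\mathrm{OPT}_{\mathrm{avg}}\ge(1-\varepsilon)\mathrm{OPT}_{\mathrm{avg}}$. ∎

For fixed $\tau<1$, we also obtain an approximation scheme for all instances in time $f(a,\varepsilon)$ times a polynomial. If the condition on $t$ fails, then $k<(t+1)/(1-\tau)$ is bounded in terms of $a$ and $\varepsilon$. Exhaustive search over the best $\min\{n,mk\}$ features then finds an optimum (cf. [1, Appendix A.4]).

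**Limitations.** The method needs an overlap at least logarithmic in $m$, and its guarantee does not cover sequential search.

#### 3.3.3 Code Search

This method handles small overlaps and many alternatives. It turns codewords into sets in the manner of Kautz and Singleton [12]. For a code of length $\ell$ over $b$ symbols, we split $[\ell b]$ into $\ell$ blocks of size $b$. Each word selects one feature per block, and two sets overlap exactly where their words agree.

We need codes of every length. Appendix A.2 derives the following form of the standard algebraic constructions.

**Proposition 8 (Codes of prescribed length).** *Let $b\ge64$ be a power of four, and let $\ell>t$. In time polynomial in $b$ and $\ell$, one can construct a linear code of length $\ell$ over $\mathbb F_b$ whose words pairwise agree in at most $t$ positions. Its dimension is $s$ if $\ell\le b$, and at least $s-3\ell/\sqrt b$ in general.*

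**Algorithm.** We first assume $t\ge1$.

> **Algorithm 3: Code Search**
>
> 1. Form the candidate in which all sets equal $[t]$.
> 2. For each $\ell\le k$ with $m\ell\le n$, form a candidate of $m$ disjoint $\ell$-subsets of $[m\ell]$.
> 3. For each $\ell$ with $t<\ell\le k$ and each power of four $b\ge64$ with $\ell b\le n$, build the code from Proposition 8. If it has at least $m$ words, turn $m$ of them into a candidate.
> 4. Complete the candidate with the highest minimum quality.

**Time complexity.** There are $O(k\log n)$ candidates. Each takes polynomial time because $\ell,b,m\le n$.

**Quality.**

**Proposition 9 (Approximation quality of Code Search).** *For $t\ge1$, every set returned by Code Search has quality at least*
$$\frac{\mathrm{OPT}_{\mathrm{avg}}}{\min\left\{157\,(k/t)^{1/3},\ 33\sqrt t\,\log_2(2k/t)\right\}}.$$
*In particular, its ratio is at least $(1-\tau)^{1/3}/200$ for sum- and min-aggregation.*

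*Proof.* Let $B$ be the minimum quality of the chosen candidate. Take a sum-optimal solution $G_0,\dots,G_a$ with multiplicities $r_j$. Let $P(N)=\frac1m\sum_{j\le N}r_j$ be the mean number of features that its sets take from $[N]$. Then $P(N)\le N$ and $P(n)=k$.

*Claim.* Let $u$ be an integer with $t\le u\le P(N)$. Put $y=(u/t)^{1/3}$ and $z=\min\{y,\sqrt t\}\ge1$. Then
$$u\,q_N\le32z\,B.\tag{5}$$

To prove the claim, let $\ell=\lceil u/(32z)\rceil\le k$. It suffices to find a candidate whose sets each contain at least $\ell$ features of $[N]$. If $\ell\le t$, Step 1 provides one, because $N\ge t$. Otherwise,
$$u>32zt\qquad\text{and}\qquad\ell\le u/(16z).$$

We derive two lower bounds on $N$. First, (2) and the Cauchy–Schwarz inequality give
$$m^2P(N)^2/N\le\sum_{j\le N}r_j^2\le tm^2+mP(N).$$
Hence, $1/N\le t/u^2+1/(mu)$, so $N\ge mu/2$ or $N\ge u^2/(2t)$. In the former case, $N\ge m\ell$, and Step 2 provides the candidate. Thus, we may assume $N\ge u^2/(2t)=uy^3/2$.

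Second, each $s$-subset of $[N]$ lies in at most one $G_l$. For integers $x\ge0$, we have $s!\binom xs\ge\max\{x-t,0\}^s$, and the right-hand side is convex and non-decreasing. Therefore,
$$N^s\ge s!\sum_l\binom{|G_l\cap[N]|}{s}\ge m(u-t)^s.$$
Since $u\ge2t$, we obtain $N\ge u\,m^{1/s}/2$.

Let $b$ be the largest power of four with $\ell b\le N$. The two bounds yield
$$b>\frac N{4\ell}\ge\frac{4zN}u\ge2z\cdot\max\{y^3,m^{1/s}\}.$$
As $y^3>32$, we have $b>64$, so Step 3 tries the pair $(\ell,b)$. We show that the code has at least $m$ words.

- If $z=\sqrt t$, then $b>2zy^3=2u/z\ge\ell$. The code has $b^s\ge m$ words.
- If $z=y$, then $\sqrt b>y^2>32$ and $\ell\le ty^2/16$. Since $(\ln x)/x$ decreases for $x\ge e$,
$$\frac{3\ell}{\sqrt b}\ln b=6\ell\,\frac{\ln\sqrt b}{\sqrt b}\le6\cdot\frac{ty^2}{16}\cdot\frac{2\ln y}{y^2}\le s\ln y.$$
The code has at least $b^{\,s-3\ell/\sqrt b}\ge(b/y)^s\ge m$ words.

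This proves the claim.

For $x\in(0,k]$, let $N(x)$ be the least $N$ with $P(N)\ge x$. Then
$$\mathrm{OPT}_{\mathrm{avg}}=\int_0^kq_{N(x)}\,dx.$$
Since $N(x)\ge\lceil x\rceil$, the interval $(0,t]$ contributes at most $q_1+\dots+q_t\le B$. For each $u=2^it<k$ with $i\ge0$, the interval $(u,\min\{2u,k\}]$ contributes at most $u\,q_{N(u)}$. With (5), we get
$$\mathrm{OPT}_{\mathrm{avg}}\le B\Big(1+32\sum_{i\ge0:\ 2^it<k}\min\{2^{i/3},\sqrt t\}\Big).$$
The sum is at most $(k/t)^{1/3}/(1-2^{-1/3})<4.85\,(k/t)^{1/3}$. It is also at most $\sqrt t\log_2(2k/t)$. These estimates give the first statement. The second follows from $2t\ge t+1>(1-\tau)k$ and $157\cdot2^{1/3}<200$. ∎

For constant $t\ge1$, the ratio improves from $\Theta(1/k)$ to $\Omega(1/\log k)$. For $t=0$, a standard argument gives the ratio $1/2$ (cf. Appendix A.3). Hence, the ratio $(1-\tau)^{1/3}/200$ is attainable on all instances. A weighted geometric mean of the two bounds in Proposition 9, with weights $3/5$ and $2/5$, also gives the ratio $\Omega(k^{-1/5}\log^{-2/5}(2k))$ uniformly in $\tau$.

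**Limitations.** We have not optimized the constants. The cube-root bound exceeds the guarantee of Greedy Thinning only for $\tau$ very close to 1. One can run all applicable methods and keep the best result.

## 4 Related Work

In this section, we discuss work on feature selection (cf. Section 4.1), diverse solutions (cf. Section 4.2), and codes (cf. Section 4.3).

### 4.1 Feature Selection

The problem, condition (1), and the baseline guarantee are due to Bach [1]. The journal article [2] develops the same model but does not contain the approximation results. Both works also treat multivariate and wrapper objectives, which our analysis does not cover.

### 4.2 Diverse Solutions

Sets of size $k$ are the bases of a uniform matroid. Fomin et al. [6] give parameterized algorithms for bases with large weighted symmetric differences. Their weights measure diversity rather than quality. Hanaka et al. [10] approximate the sum of pairwise distances, which does not bound individual overlaps.

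The closest techniques appear in the work of Goswami et al. [9], who maximize the minimum distance between matroid bases. They use a volume argument for symmetric matroids and linear-programming rounding when distances are at least logarithmic in the number of solutions. They also note the connection to coding theory. Their guarantees lose a factor in distance, whereas we keep the distance constraint exact and approximate the quality.

### 4.3 Codes and Designs

Without qualities, a solution is a constant-weight code. Greedy constructions [8], the counting bounds we use [11], and the conversion of codes into sets with small overlaps [12, 14] are classical. Refining a function-field tower by intermediate fields is also a known idea [3]. Our contribution is to relate such constructions to the optimum for an arbitrary quality vector.

## 5 Conclusions and Future Work

### 5.1 Conclusions

We improved the approximation ratio of alternative feature selection for every $\tau>0$ and all three objectives. For simultaneous search, we reduced the dependence on $1-\tau$ from linear to a cube root. We also obtained an approximation scheme for overlaps that are at least logarithmic in the number of alternatives. Finally, we showed that sum-aggregation and a single sequential step are strongly $\mathcal{NP}$-hard with overlap.

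### 5.2 Future Work

**Approximation.** We do not know whether a polynomial-time algorithm can reach a constant ratio independent of $\tau$. By Proposition 7, only the range $t=O(\log m)$ matters for simultaneous search.

**Sequential search.** The complexity of a whole exact sequential run, started without existing sets, remains open.

**Evaluation.** Our results are worst-case guarantees. We have not tested the methods on datasets.

## A Appendix

### A.1 Proofs for Section 3.2

**Proof of Proposition 2.** We reduce from the degree-sequence problem in Section 2.2.

*Preparation.* We may assume $x_j\le\binom{g-1}2$ and $\sum_jx_j=3m$ for an integer $m$, since the answer is negative otherwise. Replacing each $x_j$ by $\binom{g-1}2-x_j$ corresponds to complementing the family, so we may assume $m\ge\frac12\binom g3$. Instances with bounded $g$ can be solved directly, so we take $g\ge60$ and large relative to $\tau$. Then $x_j\le6m/g\le m/10$.

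*Construction.* We ask for $m$ sets of size $k=\lfloor(2m+2)/\tau\rfloor$. Then $\lceil\tau k\rceil=2m+2$, i.e., $k=t+2m+2$. Since $t\ge(2m+2)(1/\tau-1)-1$, the number $c=t-g+4$ is non-negative for large $g$. We create three kinds of features, each with a *target* multiplicity $r_j^*$:

- $c$ common features with target $m$,
- $g$ vertex features $j\in[g]$ with target $m-x_j$,
- $p=(g-4)\binom m2-\sum_{j\in[g]}\binom{m-x_j}2$ pair features with target 2.

If $p<0$, we answer no, as justified below. These features have quality $2r_j^*-1$. We add $mk$ features of quality 0, which ensures (1). All numbers are polynomial in $g$.

We use the identity $(2r^*-1)r=r(r-1)+(r^*)^2-(r-r^*)^2$. Together with (2), it bounds the summed quality of each solution by
$$K=t\,m(m-1)+\sum_j(r_j^*)^2.$$
Equality holds exactly if all overlaps equal $t$, all targets are met, and each zero-quality feature occurs at most once.

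Consider any $m$ sets with these three properties, ignoring their sizes for now. Let $E_l\subseteq[g]$ contain the vertex features *missing* from the $l$-th set $F_l$. We have $\sum_{j\in F_l}(r_j-1)=t(m-1)$. Hence, the number of positive-quality features in $F_l$ is
$$t(m-1)-c(m-2)-\sum_{j\in[g]\setminus E_l}(m-x_j-2)=t+8-m+\sum_{j\in E_l}(m-x_j-2).$$
This number is at most $k$ exactly if
$$\sum_{j\in E_l}(m-x_j-2)\le3m-6.\tag{6}$$

*From a solution to triples.* Suppose a solution has value $K$. Each summand in (6) is at least $0.9m-2$, and $4(0.9m-2)>3m-6$. Thus, $|E_l|\le3$. Since $\sum_l|E_l|=\sum_jx_j=3m$, every $E_l$ has size 3. Two equal triples would cause an overlap of at least $c+g-3=t+1$. Therefore, the $E_l$ are distinct triples with the desired degrees.

*From triples to a solution.* Suppose such triples $E_l$ exist. Give the $l$-th set all common features and the vertex features $[g]\setminus E_l$. For each pair $\{l,l'\}$, add $|E_l\cup E_{l'}|-4\ge0$ pair features to these two sets only. All overlaps now equal $t$. Double counting shows that exactly $p$ pair features are used, so $p\ge0$ and all targets are met. Inequality (6) holds because $|E_l|=3$. Filling the sets with private zero-quality features yields a solution of value $K$. ∎

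**Proof of Proposition 3.** We reduce from Independent Set on a graph with $g$ vertices. Choose $k=\lceil\max\{g/\tau,1/(1-\tau)\}\rceil$, so that $t\ge1$ and $k-t\ge g$. Create $t-1$ core features of quality $g+1$ and one feature of quality 1 per vertex. For each edge, the given solution has a set consisting of the core, both endpoints, and $k-t-1$ private zero-quality features. These sets overlap in at most $t$ features. Add at least $k$ unused zero-quality features, enough to satisfy (1).

The core and any independent set can be padded to a valid new set. A set missing a core feature has lower quality than the core alone. A valid set containing the core has at most one endpoint of each edge. Thus, the optimum equals $(t-1)(g+1)$ plus the independence number. ∎

**Proof of Proposition 4.** We use the sparsification of ordered weights by Chakrabarty and Swamy [4]. Let $\delta=\varepsilon/3$. Unless all qualities vanish, we scale them such that $q_1=1$. With $q_{n+1}=0$, write
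$$q=\sum_{N=1}^n(q_N-q_{N+1})\mathbf 1_{[N]}.$$
Replace each $\mathbf 1_{[N]}$ by $\mathbf 1_{[N']}$, where $N'\le N$ is the largest number of the form $\lceil(1+\delta)^i\rceil$ with $i\in\mathbb N_0$. Then $N'\ge N/(1+\delta)$. Next, set entries below $\delta/n$ to zero and round the others down to powers of $1+\delta$.

The resulting vector $\tilde q\le q$ is a monotone step function. Its breakpoints and values come from fixed sets of size $O(\delta^{-1}\log(n/\delta))$, so there are $(n/\delta)^{O(1/\delta)}$ such vectors. The table stores an optimal solution for each of them and each admissible triple $(k,t,m)$.

By relabeling features, some optimal solution for $q$ has multiplicities $r_1\ge\dots\ge r_n$. Then $\sum_{j\le N'}r_j\ge(N'/N)\sum_{j\le N}r_j$. Thus, shortening the prefixes loses at most a factor $1+\delta$ for this solution, and so does rounding. Zeroing loses at most $\delta r_1$, which is at most a fraction $\delta$ of the optimum. The stored solution for $\tilde q$ therefore reaches at least $1-3\delta$ times the optimum for $q$. ∎

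**Proof of Proposition 5.** Put $k=L-D\ge L/2$, so that $t=(L-D)/2$. For each $m\le2^L$, run the PTAS with accuracy $\varepsilon$ on $L$ features of quality 1 and $mk$ features of quality 0. Keep the sets of quality at least $(1-2\varepsilon)L/2$ and restrict them to $[L]$. Their pairwise Hamming distance is at least $(1-2\varepsilon)L-2t=D-2\varepsilon L>0$. Return the largest code found. The total time is $2^{O(L)}$.

At least a fraction $1/(L+1)$ of all binary words has weight $L/2$. By averaging, some translate of an optimal code contains $m=\lceil A(L,D)/(L+1)\rceil$ such words. Their supports overlap in at most $t$ positions. For this $m$, Proposition 1 gives $\mathrm{OPT}_{\mathrm{avg}}\ge L/2$. If the procedure keeps a fraction $f$ of the sets, then
$$(1-\varepsilon)L/2\le fL+(1-2\varepsilon)L/2.$$
Hence, $f\ge\varepsilon/2$. ∎

### A.2 Proof of Proposition 8

If $\ell\le b$, we evaluate all polynomials of degree at most $t$ at $\ell$ distinct points of $\mathbb F_b$.

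Otherwise, let $\eta=\sqrt b$, and let $\Delta$ be the least power of two with $\Delta(\eta^2-\eta)\ge\ell$. Then $2\le\Delta<2\ell/(\eta^2-\eta)$. Choose $h\ge2$ minimal with $\eta^{h-1}\ge\Delta$. The number $f=\eta^{h-1}/\Delta$ is a power of two below $\eta$.

Take a subgroup $\Gamma$ of order $f$ in $\mathrm{Gal}(T_h/T_{h-1})$, and let $E$ be its fixed field. By the Hurwitz formula, the genus of $E$ satisfies $g_E-1\le(\eta^h-1)/f<\Delta\eta$. Thus,
$$g_E\le\Delta\eta<\frac{2\ell}{\eta-1}\le\frac{3\ell}\eta.$$

By complete splitting, the evaluation places of $T_h$ form $\Delta(\eta^2-\eta)\ge\ell$ orbits of size $f$ under $\Gamma$. There are fewer than $2\eta\ell$ of these places. We compute the evaluation code of $\mathcal L(tfP_\infty)$ as in Section 2.2. By linear algebra, we pass to the subcode of words that are constant on each orbit. Finally, we keep one coordinate from each of $\ell$ orbits.

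A non-zero function in $\mathcal L(tfP_\infty)$ has at most $tf$ zeros, so it vanishes on at most $t$ entire orbits. This proves the agreement bound. Since $t<\ell$, it also shows that distinct functions of the subcode give distinct words.

Let $P$ be the place of $E$ below $P_\infty$. It is rational, and $\mathcal L_E(tP)\subseteq\mathcal L(tfP_\infty)$. All functions in $E$ are constant on orbits. By Riemann's inequality, the dimension of our code is at least $t+1-g_E\ge s-3\ell/\sqrt b$. ∎

### A.3 Disjoint Feature Sets

For $t=0$, condition (1) reads $n\ge mk$, and every partition of $[mk]$ into $k$-sets is sum-optimal [1]. For min-aggregation, we recall a standard round-robin argument.

For each $h\in\{0,\dots,a\}$, give the features $1,\dots,h$ to one set each. Deal the next $(m-h)k$ features cyclically to the other sets. Complete the candidate with the highest minimum quality.

Let $h^*$ count the features of quality at least $\mathrm{OPT}_{\min}/2$. If $h^*\ge m$, the candidate for $h=0$ gives each set such a feature. Otherwise, consider $h=h^*$. At least $m-h$ optimal sets avoid $[h]$, so the dealt sets have mean quality at least $\mathrm{OPT}_{\min}$. Their qualities differ by at most $q_{h+1}<\mathrm{OPT}_{\min}/2$. In both cases, every set has quality at least $\mathrm{OPT}_{\min}/2$.
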